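# The Exact Bound for the Dependent Balancing of Large Matrices

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05B20, 05C22, 05D40, 11K38

Keywords: matrix balancing, discrepancy, quadratic forms, signed graphs

## Abstract

Srivastav and Stangier asked for the least number $K(n)$ such that every $n\times n$ matrix $A$ with zero diagonal and all other entries $\pm1$ admits a sign vector $x$ with $|x^TAx|\le K(n)$. We prove that $K(n)=2\lfloor\sqrt{n-1}\rfloor$ for all sufficiently large $n$. The main result is a structure theorem: a signed graph of maximum degree $d$ can be balanced to within $O(d^{1/4})$, unless its quadratic form is everywhere within $5\sqrt d$ of that of a single clique, up to switching and sign. The exponent $1/4$ is best possible. The theorem also gives the exact bound for symmetric matrices for almost all $n$. A construction shows that this symmetric bound is $\Omega(n^{1/6})$ for every large $n$.

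## 1 Introduction

Moser conjectured that the rows and columns of a square $\pm1$ matrix can be multiplied by signs so that the sum of all entries has absolute value at most 2. Komlós and Sulyok [5] proved this for large matrices. Beck and Spencer [2] proved it in general and gave an efficient algorithm.

In their work on derandomization, Srivastav and Stangier [10, Definition 4.4] asked what happens when row $i$ and column $i$ must receive the same sign. The quantity to be made small is then $|x^TAx|$. They noted the greedy bound $2n$ and suggested that much less may suffice when the diagonal is zero. For zero-diagonal matrices whose rows and columns have $\ell_1$-norm at most $d$, their martingale method gives $O(d\sqrt n)$. We know of no later published work on their question.

The extreme values of $x^TAx$ have received much more attention, for instance in the study of switching classes [6], of maximum cuts and positive discrepancy [8], and of the cliques forced by a small maximum cut [4]. The present problem concerns the value closest to the mean, and its answer is arithmetic. Put

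$$\delta(m)=\min\{|s^2-m| : s\in\mathbb Z,\ s\equiv m \pmod 2\}.$$

This is the minimum of $|x^TAx|$ for the complete graph on $m$ vertices. The purpose of this paper is to show that, above the scale $d^{1/4}$, such a gap between consecutive squares is the only obstruction to balancing (Theorem 3.1). This leads to the following results.

For the **Dependent Matrix Balancing** problem with zero diagonal we obtain

$$K(n)=2\lfloor\sqrt{n-1}\rfloor\qquad\text{for all sufficiently large } n.$$

More generally, for large $d$ the exact bound for signed graphs of maximum degree at most $d$ is $2\lfloor\sqrt d\rfloor$, with no restriction on the number of vertices.

In the **Symmetric Balancing** problem $A$ is also required to be symmetric. Equivalently, one wants to switch a graph so that it has nearly half of all possible edges. For large $n$ the optimal bound $K_{\rm sym}(n)$ satisfies

$$\max\{\delta(n),\,cn^{1/6}\}\le K_{\rm sym}(n)\le\max\{\delta(n),\,Cn^{1/4}\}$$

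with absolute constants $c,C>0$. Hence $K_{\rm sym}(n)=\delta(n)$ for almost all $n$. A constant bound as in Moser's problem fails even for perfect squares $n$, where $\delta(n)=0$.

For **Average Cuts** we find that, for large $d$, every graph $(V,E)$ of maximum degree at most $d$ has a cut whose size differs from $|E|/2$ by at most $\frac12\lfloor\sqrt d\rfloor$. This is sharp.

Section 2 contains definitions and examples. The structure theorem is proved in Section 3. Section 4 gives the applications and the lower bound constructions.

## 2 The Balancing Problem

Let $\Omega=\{-1,1\}^n$ carry the uniform distribution. For a real $n\times n$ matrix $A$ write

$$Q(x)=x^TAx,\qquad D(A)=\min_{x\in\Omega}|Q(x)|.$$

**Definition 2.1** *A signed graph is a symmetric matrix with zero diagonal and entries in $\{0,\pm1\}$. Its indices are called vertices. Its maximum degree is the largest number of non-zero entries in a row.*

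Replacing $A$ by $(A+A^T)/2$ does not change $Q$. This operation maps the matrices with zero diagonal and all other entries $\pm1$ onto the signed graphs. So $K(n)$ is the maximum of $D(A)$ over signed graphs on $n$ vertices, and $K_{\rm sym}(n)$ is the maximum over those with no zero off the diagonal.

**Definition 2.2** *Let $u\in\{0,\pm1\}^n$ have $m$ non-zero entries, and let $J_u$ be $uu^T$ with its diagonal replaced by zeros. The signed graphs $J_u$ and $-J_u$ are called cliques of order $m$.*

**Example 1 (One clique)** Since $x^TJ_ux=(u^Tx)^2-m$, we have $D(\pm J_u)=\delta(m)$. If $k^2<m\le(k+1)^2$, then choosing $s\in\{k,k+1\}$ of the parity of $m$ gives $|s^2-m|\le 2k$. For $m=k^2+1$ the best choices are $s=k\pm1$. Thus

$$\delta(m)\le2\lfloor\sqrt{m-1}\rfloor,\qquad \delta(k^2+1)=2k. \tag{1}$$

**Example 2 (Two cliques)** For two disjoint complete graphs with $n$ vertices in total, $Q=s^2+v^2-n$, where $s$ and $v$ are the sums of the signs on the two parts. If the parts have equal size, choosing $s$ and then $v$ greedily gives $D(A)=O(n^{1/4})$. This is the argument of Bambah and Chowla [1] for gaps between sums of two squares. Lemma 3.3 below is modelled on it.

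**Example 3 (A small exception)** A 4-cycle with one negative edge has $Q=2x_1(x_2+x_4)+2x_3(x_2-x_4)=\pm4$. So the formulas $2\lfloor\sqrt{n-1}\rfloor$ and $2\lfloor\sqrt d\rfloor$ do not hold for all small parameters.

Let $x^U$ be obtained from $x$ by flipping the signs in $U$, and write $x^k$ for $x^{\{k\}}$. Put $h_i=h_i(x)=(Ax)_i$. If $A$ is symmetric with zero diagonal, then $h_i$ does not depend on $x_i$, and

$$Q(x^U)-Q(x)=-4\sum_{i\in U}x_ih_i+8\sum_{\{i,j\}\subseteq U}a_{ij}x_ix_j. \tag{2}$$

Besides the inequalities of Chebyshev and Hoeffding we use three known results.

* **Bonami's inequality** [7, Chapter 9]. A polynomial $f$ of degree at most 2 on $\Omega$ satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. By Hölder's inequality, $\mathbb E|f|\ge\frac19(\mathbb Ef^2)^{1/2}$.
* **The Berry–Esseen theorem** [7, Chapter 5]. If $|a_j|\le2$ and $\sigma^2=\sum a_j^2>0$, then the distribution function of $\sigma^{-1}\sum a_jx_j$ is uniformly within $O(1/\sigma)$ of the standard normal one.
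* **Spencer's theorem** [9]. For every $r\times r$ matrix $B$ with entries in $[-1,1]$ there is a sign vector $y$ with $\|By\|_\infty\le6\sqrt r$.

## 3 Large Discrepancy and Cliques

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $A$ be a signed graph of maximum degree $d$ with $D(A)>Cd^{1/4}$. Then $A=\pm J_u+B$, where the clique has order $m\le d+1$ and*

*(i) $B$ has at most $C\sqrt d$ non-zero rows,*

*(ii) $|x^TBx|\le5\sqrt d$ for all $x\in\Omega$,*

*(iii) $D(A)\le\delta(m)$.*

The proof starts from two adjacent points of $\Omega$ at which $Q$ has opposite signs and size $O(\sqrt d)$. If $D(A)$ is large, then moves that change both values by the same small amount must almost all be trivial. This forces most rows of $A$ into a few classes of essentially equal rows. An induction then reduces these classes to one clique.

We need five lemmata. The first gives the order of magnitude $\sqrt d$. Its proof adapts a device used by Diakonikolas, Raghavendra, Servedio and Tan [3] for polynomial threshold functions: sign changes are expressed as a correlation, which is then bounded by Cauchy–Schwarz.

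**Lemma 3.2** *Let $A\ne0$ be real and symmetric with zero diagonal, and let $\sigma$ be the largest Euclidean norm of a row. Let $\Omega_0\subseteq\Omega$ have probability at most $1/(300n)$. Then there are $x$ and $k$ with $x,x^k\notin\Omega_0$ and*

$$Q(x)\le0<Q(x^k),\qquad Q(x^k)-Q(x)\le40\sigma.$$

**Proof.** Put $\chi(x)=1$ if $Q(x)>0$, and $\chi(x)=-1$ otherwise. Call $(x,k)$ a crossing if $\chi(x)\ne\chi(x^k)$. At a crossing, $\chi(x)$ is the sign of $x_kh_k$, by (2). Pairing $x$ with $x^k$ gives, for odd $p$,

$$S_p:=\sum_k\mathbb E\big(|h_k|^p\,\mathbf 1_{(x,k)\text{ is a crossing}}\big)=\mathbb E\Big(\chi\sum_kx_kh_k^p\Big).$$

Let $\sigma_k$ be the norm of row $k$, so that $\mathbb EQ^2=2\sum\sigma_k^2$. Then

$$S_1=\mathbb E|Q|\ge\tfrac19(\mathbb EQ^2)^{1/2}\ge\tfrac{\sqrt2}9\sigma.$$

Every monomial in the multilinear expansion of $x_kh_k^3$ contains $x_k$ and has degree at most 4. So each monomial occurs for at most four values of $k$. Parseval's identity and the moment bound $\mathbb Eh_k^6\le15\sigma_k^6$ give

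$$S_3^2\le\mathbb E\Big(\sum_kx_kh_k^3\Big)^2\le4\sum_k\mathbb Eh_k^6\le30\sigma^4\,\mathbb EQ^2.$$

Hence $S_3\le50\sigma^2S_1$, and crossings with $|h_k|>10\sigma$ contribute at most $S_1/2$ to $S_1$. Of the other crossings, those with $x$ or $x^k$ in $\Omega_0$ contribute at most $20n\sigma/(300n)<S_1/2$. So some crossing avoids $\Omega_0$ and has $|h_k|\le10\sigma$. Interchange its two points if necessary. □

Next consider a function on the subsets of a finite set $P$ of the form

$$F(U)=\sum_{p\in U}\gamma_p+\sum_{\{p,q\}\subseteq U}b_{pq}.$$

Call $p$ *active* if $\gamma_p\ne0$ or some $b_{pq}\ne0$.

**Lemma 3.3** *Let $M\ge2$, and let the coefficients of $F$ be integers with $|\gamma_p|\le13M$ and $|b_{pq}|\le32$. Let $\alpha<0<\beta$ with $\beta-\alpha\le40M^2$. Suppose that all numbers $\alpha+F(U)$ and $\beta+F(U)$ exceed $100M$ in absolute value. Then*

*(i) $-\beta<F(U)<-\alpha$ for all $U\subseteq P$,*

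*(ii) at most $320M^2$ elements of $P$ are active.*

**Proof.** (i) Suppose that $e:=\alpha+F(U)\ge0$, and take $U$ minimal under inclusion. Put $w=|U|\ge1$. For every $p\in U$,

$$100M<e<F(U)-F(U\setminus\{p\})\le13M+32w.$$

So $w>2.7M>4$. Summing the middle inequality over $p\in U$ gives

$$we<2F(U)-\sum_{p\in U}\gamma_p\le2e+80M^2+13Mw.$$

Since $(w-2)e>50Mw$, this yields $w<2.2M$, a contradiction. For the lower bound apply the same argument to $(-F,-\beta,-\alpha)$.

(ii) Describe $U$ by signs $z_p$, $p\in P\cup\{0\}$, where $p\in U$ if and only if $z_p\ne z_0$. Then $F$ is a constant plus $\sum_{\{p,q\}}c_{pq}z_pz_q$ with all $c_{pq}\in\frac14\mathbb Z$. Each of the $a$ active elements $p$ has some $c_{pq}\ne0$.

Choose a uniformly random set $S\subseteq P\cup\{0\}$ and random signs outside $S$. For such $p$ and $q$, the event $p\in S$, $q\notin S$ has probability $1/4$. Therefore

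$$\mathbb E\sum_{p\in S}\Big|\sum_{q\notin S}c_{pq}z_q\Big|\ge\frac a{16}.$$

So for some $S$ and $z$ the terms between $S$ and its complement sum to at least $a/16$. Flipping all signs in $S$ negates these terms and preserves the others. Two values of $F$ thus differ by at least $a/8$, and (i) gives $a\le320M^2$. □

**Lemma 3.4** *Let $M$ be sufficiently large and $r\ge M^2$. Let $\xi=\sum a_jx_j$ have at least one and at most $r$ terms, with all $a_j\in\{\pm1,\pm2\}$. Then*

$$\mathbb P(0<|\xi|\le M)\ge\frac M{50\sqrt r}.$$

**Proof.** Let $\sigma^2\le4r$ be the variance of $\xi$. If $\sigma\le M/2$, then $\mathbb P(|\xi|\le M)\ge3/4$ by Chebyshev's inequality. Otherwise this probability is at least $(M/10-O(1))/\sigma$ by the Berry–Esseen theorem. Flipping one fixed sign maps $\{\xi=0\}$ injectively into $\{0<|\xi|\le4\}$. So excluding $\xi=0$ loses at most a factor 2. □

For the rest of this section put $M=d^{1/4}$. The next three statements assume the following.

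$(*)$ *$A$ is a signed graph on $n$ vertices with no zero row, its maximum degree $d$ exceeds a sufficiently large absolute constant, and $D(A)>100M$.*

**Lemma 3.5** *Under $(*)$ we have $n\le d^4$.*

**Proof.** Take a set $V_0$ of at least $n/(d+1)$ pairwise non-adjacent vertices. For random $x$ let $W=\{i\in V_0:0<|h_i|\le M\}$. This set and the values $h_i$, $i\in V_0$, depend only on the signs outside $V_0$.

The quantity $R=Q-2\sum_{i\in W}x_ih_i$ is the average of $Q$ over the signs in $W$. Hence $\mathbb ER^2\le\mathbb EQ^2\le2nd$.

If $|R|\le2|W|$, then changing the signs in $W$ one at a time leads from a value $Q\le0$ to a value $Q\ge0$ in steps of at most $4M$. This contradicts $(*)$. So $2|W|<|R|$ always, and Lemma 3.4 gives

$$\frac{2n}{d+1}\cdot\frac M{50\sqrt d}\le2\,\mathbb E|W|\le\sqrt{2nd}.$$

Thus $n=O(d^{7/2})$. □

Divide the real line into the intervals $I=[jM,(j+1)M)$, $j\in\mathbb Z$. Let $I^*$ be the union of $I$ and its two neighbours. A *pattern set* is the set of all vertices $i$ with prescribed entries $a_{il}$ in at most three given columns $l$. Put $\rho=\lceil d^{0.01}\rceil$.

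Call $x$ *typical* if $|h_i|\le d^{0.51}$ for all $i$ and if, for every pattern set $S$, interval $I$ and sign $\varepsilon$,

$$|\{i\in S:h_i\in I^*,\ x_i=\varepsilon\}|\ \ge\ \tfrac18\,|\{i\in S:h_i\in I\}|-\rho. \tag{3}$$

**Lemma 3.6** *Under $(*)$, a random $x$ is typical with probability at least $1-1/(300n)$.*

**Proof.** By Hoeffding's inequality the first condition fails with probability at most $2n\exp(-d^{0.02}/2)$.

Fix $S$, $I$, a sign $\varepsilon$ and an integer $N\ge4\rho$. Let $\mathcal E$ be the event that exactly $N$ vertices of $S$ have $h_i\in I$ and sign $\varepsilon$, while fewer than $N/4$ vertices of $S$ have $h_i\in I^*$ and sign $-\varepsilon$. If (3) fails, then one of these events occurs, with $\varepsilon$ a majority sign on $\{i\in S:h_i\in I\}$.

Given $x\in\mathcal E$, flip any $\rho$ of the $N$ vertices to obtain $x'$. Every $h_i$ changes by at most $2\rho$. The flipped vertices lie in the set

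$$\{i\in S:x'_i=-\varepsilon,\ \operatorname{dist}(h_i(x'),I)\le2\rho\},$$

which is determined by $x'$. Since $4\rho<M$, this set has at most $N/4+\rho\le N/2$ elements. Counting the pairs $(x,x')$ gives

$$\mathbb P(\mathcal E)\le\binom{\lfloor N/2\rfloor}\rho\Big/\binom N\rho\le2^{-\rho}.$$

Only intervals meeting $[-d,d]$ matter, and $n\le d^4$. So there are $d^{O(1)}$ events, and the union bound completes the proof. □

Vertices $i$ and $j$ are *twins* if $a_{il}=a_{jl}$ for all $l\ne i,j$. This says that transposing $i$ and $j$ preserves $A$, so it is an equivalence relation. The off-diagonal entries of $A$ are constant within a twin class and between any two classes.

**Proposition 3.7** *Under $(*)$, all but at most $2d^{0.8}$ vertices lie in at most $7d^{0.26}$ twin classes.*

**Proof.** By Lemmata 3.2 and 3.6 there are a typical $x$ and a vertex $k$ with

$$\alpha:=Q(x)<0<\beta:=Q(x^k),\qquad\beta-\alpha\le40M^2.$$

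All signs and all $h_i$ in this proof refer to $x$. For $a\in\{0,\pm1\}$ and an interval $I$ define the *bin*

$$T=\{i\ne k:a_{ik}=a,\ h_i\in I\},$$

and define $T^*$ in the same way with $I^*$. At most $7d^{0.26}$ bins are non-empty.

**Step 1: Couples.**

A *couple* consists of two vertices of opposite signs in a common set $T^*$. Let $P$ be a family of disjoint couples. For $U\subseteq P$ let $F(U)$ be the change of $Q$ at $x$ when all vertices of the couples in $U$ are flipped.

For $p=\{i,i'\}$ put $\eta_p(l)=x_i(a_{il}-a_{i'l})$. By (2), $F$ has the form considered in Lemma 3.3, with $|\gamma_p|\le12M+8\le13M$ and

$$b_{pq}=8x_l\big(\eta_p(l)-\eta_p(l')\big)\qquad\text{for }q=\{l,l'\}. \tag{4}$$

In particular $|b_{pq}|\le32$. If a vertex $l$ lies in no couple of $P$, then flipping $l$ together with the couples in $U$ gives the value

$$Q(x^l)+F(U)+8x_l\sum_{p\in U}\eta_p(l). \tag{5}$$

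Since $\eta_p(k)=0$, both $\alpha+F(U)$ and $\beta+F(U)$ are values of $Q$. By Lemma 3.3, *every family of disjoint couples has at most $320\sqrt d$ active members.*

**Step 2: Each column is nearly constant on the bins.**

Let $\varphi(l,T)$ be a most frequent value of $a_{il}$ for $i\in T\setminus\{l\}$. Say that $i\in T\setminus\{l\}$ *deviates at* $l$ if $a_{il}\ne\varphi(l,T)$. No vertex deviates at $k$. We claim that at most $t:=d^{0.52}$ vertices deviate at any given $l$.

Suppose that more do. Split the bins into three families, in each of which the sets $T^*$ are disjoint. One family contains more than $t/3$ of the deviating vertices.

Let $T$ be a bin of this family containing $v>0$ of them. Then two different values each occur at least $v/2$ times among the $a_{il}$, $i\in T$. Apply (3) with the columns $k$ and $l$. Each of the two values occurs together with each sign at least $v/16-\rho-2$ times in $T^*\setminus\{l\}$. We can therefore form at least this many disjoint couples in $T^*\setminus\{l\}$, with $\eta_p(l)$ non-zero and of a prescribed sign. Prescribe that $x_l\eta_p(l)$ and $Q(x^l)$ have opposite signs.

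In total we obtain at least $t/48-7d^{0.26}(\rho+2)$ disjoint couples. By Step 1, more than $d^{0.51}$ of them are not active. On the other hand,

$$|Q(x^l)|\le40\sqrt d+4d^{0.51}<8d^{0.51}.$$

Add the inactive couples to $U$ one at a time. The value (5) moves towards zero in steps of 8 or 16, and eventually reaches or passes it. So $D(A)\le8$, a contradiction.

**Step 3: Few vertices deviate at all.**

Call a bin *big* if it has at least $d^{0.53}$ vertices. Suppose that more than $d^{0.8}$ vertices $i$ in big bins deviate somewhere. For each of them choose a vertex $l(i)$ at which it deviates.

There is a set $Z$ of at least $d^{0.54}/14$ such vertices $i$ for which all $l(i)$ lie in one bin $T_0$ and have one sign $\varepsilon$. Let $L_0=\{l(i):i\in Z\}$. Step 2 gives $|L_0|\ge|Z|/t\ge d^{0.02}/14$. By (3) there is a set $L_1\subseteq T_0^*$ of vertices of sign $-\varepsilon$ with $|L_0|/9\le|L_1|\le|L_0|$.

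A uniformly random injection $L_1\to L_0$ defines disjoint couples. Keep each of them independently with probability $1/2$. Say that $i\in Z$ *survives* if

* $l(i)$ lies in a kept couple $q(i)=\{l(i),l'(i)\}$,
* $i$ lies in no kept couple, and
* $i$ does not deviate at $l'(i)$.

For each $l'\in L_1$, at least $|Z|-t-1$ vertices $i\in Z$ differ from $l'$ and do not deviate at $l'$. Each of them survives with $l'(i)=l'$ with probability at least $1/(4|L_0|)$. So the expected number of survivors is at least $(|Z|-t-1)/36$. We may thus fix an outcome and $w=\lfloor320\sqrt d\rfloor+1$ survivors. Their couples $q(i)$ need not be distinct.

Let $i$ be one of these survivors and $T$ its bin. Write $l=l(i)$ and $l'=l'(i)$. By Step 2 and (3), the set $T^*$ contains at least

$$(d^{0.53}-2t-2)/8-\rho-1>4w$$

vertices $i'$ with $x_{i'}=-x_i$, $a_{i'l}=\varphi(l,T)$ and $a_{i'l'}=\varphi(l',T)$. Choose one such $i'$ for each of the $w$ survivors in turn, avoiding these survivors, their couples $q(i)$ and all earlier choices.

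The couples $p(i)=\{i,i'\}$ and the distinct couples among the $q(i)$ form a disjoint family. We have $a_{il}\ne a_{i'l}$ and $a_{il'}=a_{i'l'}$, so $b_{p(i)q(i)}\ne0$ by (4). Hence all $w$ couples $p(i)$ are active, contrary to Step 1.

Finally discard $k$, the bins that are not big, and all remaining vertices that deviate somewhere. This removes at most $1+7d^{0.79}+d^{0.8}\le2d^{0.8}$ vertices. Any two vertices left in the same bin are twins. □

**Proof of Theorem 3.1:**

Put $C_1=2^{30}$. The estimates below hold for $d\ge d_0$, where $d_0$ is an absolute constant that does not depend on $C$. Take $C=\max\{C_1,20d_0^{1/4}\}$. Lemma 3.2 gives $D(A)\le20\sqrt d$, so the hypothesis $D(A)>Cd^{1/4}$ implies $d\ge d_0$.

Steps 1 to 4 show that the hypothesis implies a decomposition $A=\pm J_u+B$ in which $B$ has at most $C_1\sqrt d$ non-zero rows. Let $A$ be a counterexample to this assertion with the least number $n$ of vertices. A zero row could be deleted, so $(*)$ holds.

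Call a twin class *large* if it has at least $d^{0.55}$ vertices. By Proposition 3.7,

* there are $O(d^{0.26})$ large classes,
* $O(d^{0.81})$ vertices lie outside the large classes, and
* $O(d^{0.96})$ vertices lie in classes of size less than $d^{0.7}$.

Since $n>d$, some class has at least $d^{0.7}$ vertices.

**Step 1: All large classes have the same non-zero internal entry.**

Suppose not. If some large class has internal entry 0, delete two of its vertices. Otherwise delete two vertices from a large class with internal entry $1$ and two from a large class with internal entry $-1$. Let $A'$ be the remaining signed graph.

Give opposite signs to the two vertices of each deleted pair. Their total contribution to $Q$ is then zero, whatever the other signs are. So $D(A')\ge D(A)$, and the maximum degree has not increased. By minimality, $A'=\varepsilon J_u+B'$, where $\varepsilon=\pm1$ and $B'$ has at most $C_1\sqrt d$ non-zero rows.

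Each affected class still contains two vertices $v,v'$ with zero rows in $B'$ and with $u_v=u_{v'}$. Its internal entry is thus $\varepsilon u_v^2$. Extend $u$ by putting $u_i=u_v$ for the deleted vertices $i$ of that class. The twin property gives $a_{ij}=\varepsilon u_iu_j$ for every deleted $i$ and every $j\ne i$. So $A-\varepsilon J_u$ has no more non-zero rows than $B'$, a contradiction.

After replacing $A$ by $-A$ if necessary, all large classes have internal entry 1. Each then has at most $d+1$ vertices, so $n=O(d^{1.26})$.

**Step 2: Starting points.**

Let $Y$ be a set of $O(d^{0.81})$ vertices that contains all vertices outside the large classes and omits an even number of vertices from each large class. Fix a vector $z$ that is zero on $Y$, is $\pm1$ elsewhere, and sums to zero on every large class. Then $(Az)_i=0$ for $i\in Y$, and $z^TAz=-(n-|Y|)$.

Let $y$ be uniformly random in $\{\pm1\}^Y$ and zero elsewhere, and put $x=y+z$. Then

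$$Q(x)=y^TAy-(n-|Y|).$$

For a large class $H$ let $u_H$ be the row of any vertex of $H$, with its diagonal entry replaced by 1. This vector is constant on every twin class, so $u_H^Tz=0$.

We have $\mathbb E(y^TAy)^2\le2|Y|^2$ and $\mathbb E(u_H^Ty)^4\le3|Y|^2$. Hence, for up to three given large classes $H$, with probability $1-O(d^{-0.38})$,

$$n/3\le-Q(x)\le2n\qquad\text{and}\qquad(u_H^Tx)^2\le n. \tag{6}$$

By changing signs in $H\setminus Y$ we can shift $u_H^Tx$ by any even number of absolute value at most $|H\setminus Y|$.

**Step 3: We have $n<4d$.**

Otherwise we can greedily choose three classes $H_1,H_2,H_3$ of size at least $d^{0.7}$ with no edges between them. Write $u_\nu=u_{H_\nu}$. The function

$$G(x)=Q(x)-\sum_{\nu=1}^3(u_\nu^Tx)^2$$

on $\Omega$ does not depend on the signs in these three classes. Moreover, $u_\nu$ vanishes on the two classes other than $H_\nu$.

Choose $Y$ with at most one vertex from each large class, and fix $x$ satisfying (6). Then $n/3\le-G(x)\le5n$. Since $\sqrt n=O(d^{0.63})$, the three numbers $u_\nu^Tx$ can independently be set to any integers of the correct parities in $[0,\sqrt{5n}]$.

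Starting from $-G(x)$, subtract three times the largest admissible square not exceeding the current remainder, or 1 if there is none. The successive remainders are $O(n^{1/2})$, $O(n^{1/4})$ and $O(n^{1/8})$. So $D(A)=O(d^{0.16})$, a contradiction.

**Step 4: Removing one clique.**

Let $H$ be a class of size at least $d^{0.7}$, let $u=u_H$ have $m$ non-zero entries, and put $B=A-J_u$. The entries of $B$ lie in $\{0,\pm1,\pm2\}$, and its rows in $H$ vanish. Since $A$ is a counterexample, $B$ has more than $C_1\sqrt d$ non-zero rows.

Include in $Y$ the indices of $\lfloor C_1\sqrt d\rfloor+1$ such rows and, for each of them, the index of a column in which it is non-zero. We can still arrange that $|H\cap Y|\le1$. The principal submatrix of $B$ on $Y$ now has $r>C_1\sqrt d$ non-zero rows. By symmetry each of them has at most $r$ non-zero entries. For $i\in Y$ we have $(Bx)_i=(By)_i$.

By Lemma 3.4, the expected number of $i\in Y$ with $0<|(Bx)_i|\le M$ is at least $M\sqrt r/50$. Since $r=O(d^{0.81})$, the points violating (6) contribute only $O(rd^{-0.38})=o(M\sqrt r)$ to this expectation. So some $x$ satisfying (6) has at least $M\sqrt r/100>320\sqrt d$ such vertices. Let $W$ consist of $\lfloor320\sqrt d\rfloor+1$ of them.

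By (6) and Step 3, the number $R=m-x^TBx=(u^Tx)^2-Q(x)$ lies in $[n/3,12d]$. Choose $s\ge0$ with $s\equiv m\pmod2$ and $s^2\le R<(s+2)^2$. For $U\subseteq W$ put

$$\alpha=s^2-R,\qquad\beta=(s+2)^2-R,\qquad F(U)=(x^U)^TBx^U-x^TBx. \tag{7}$$

After flipping $U$, we can reset $u^Tx$ to $s$ or to $s+2$ by changing $O(\sqrt d)$ signs in $H\setminus Y$. This does not affect the form of $B$. So $\alpha+F(U)$ and $\beta+F(U)$ are values of $Q$. In particular $\alpha\ne0$.

We have $\beta-\alpha=4s+4\le15\sqrt d$. By (2), the coefficients of $F$ satisfy $0<|\gamma_i|\le4M$ and $|b_{ij}|\le16$. Thus Lemma 3.3 applies, yet all elements of $W$ are active. This contradiction proves the assertion, and with it (i).

**Step 5: The remaining conclusions.**

Now let $A$ be any signed graph satisfying the hypothesis. We may assume $A=J_u+B$, where the set $W$ of non-zero rows of $B$ has at most $C_1\sqrt d$ elements.

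Clearly $d\le m+|W|$, so some vertex of the clique lies outside $W$. Its degree is $m-1$. Hence $d-C_1\sqrt d\le m\le d+1$. It follows that any signs on $W$ can be completed so that $u^Tx$ is a prescribed integer $s\equiv m\pmod2$ with $|s|\le d/2$. If $B=0$, then (ii) and (iii) are immediate, so assume $B\ne0$.

For (iii), choose such an $s$ with $|s^2-m|=\delta(m)$. The rows of $B$ have norm at most $2^{16}M$. By Lemma 3.2, $x^TBx$ takes a value in $[-CM,0]$ and a value in $[0,CM]$. Use the first if $s^2\ge m$ and the second otherwise. This gives $D(A)\le\max\{\delta(m),CM\}$, and (iii) follows from the hypothesis.

For (ii), Spencer's theorem gives $x$ with $\|Bx\|_\infty\le12\sqrt{|W|}$. Then $|x^TBx|=O(d^{3/4})$, so $R=m-x^TBx=(1+o(1))d$. Define $s,\alpha,\beta$ and $F$ as in (7). Again all $\alpha+F(U)$ and $\beta+F(U)$ are values of $Q$, and now $\beta-\alpha\le5\sqrt d$.

Since $C>100\cdot2^{17}$, Lemma 3.3 applies with $2^{17}M$ in place of $M$. By its part (i), all values of the form of $B$ lie in an interval of length $5\sqrt d$. Their mean is zero, which proves (ii). □

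## 4 Applications

### Balancing matrices

**Theorem 4.1** *There is a constant $d_1$ such that, for every integer $d\ge d_1$, the maximum of $D(A)$ over signed graphs of maximum degree at most $d$ equals $2\lfloor\sqrt d\rfloor$. Moreover,*

$$K(n)=2\lfloor\sqrt{n-1}\rfloor\qquad\text{for all }n>d_1.$$

**Proof.** Theorem 3.1 and (1) give $D(A)\le\max\{Cd^{1/4},2\lfloor\sqrt d\rfloor\}$. For large $d$ the second term is the larger one. By (1) it is attained by a clique of order $\lfloor\sqrt d\rfloor^2+1$. For $d=n-1$ this clique fits on $n$ vertices. □

**Remark** If the diagonal entries are also $\pm1$, the optimal bound for large $n$ is $n$. The identity plus a skew-symmetric matrix has $Q\equiv n$. Conversely, by Lemma 3.2 the off-diagonal part of $Q$ can be made zero or opposite in sign to the trace, with absolute value at most $40\sqrt n$.

The next construction shows that the threshold $Cd^{1/4}$ in Theorem 3.1 cannot be replaced by $o(d^{1/4})$, even if the constant 5 in (ii) is increased.

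**Proposition 4.2** *For every $\kappa\ge1$ there are a constant $c_\kappa>0$ and signed graphs $A$ of arbitrarily large maximum degree $d$ such that $D(A)\ge c_\kappa d^{1/4}$, while $\max_{x\in\Omega}|x^T(A-J)x|>\kappa\sqrt d$ for every clique $J$.*

**Proof.** Let $N$ be large and $t=3\lceil\sqrt{2\kappa}\,N^{1/4}\rceil$. There are $O(t\sqrt N)$ integers $s^2+v^2\le2N$ with $|v|\le t$. So some integer $n\in[N/2,N]$ has distance $\Omega(\sqrt N/t)$ from all numbers $s^2+v^2$ with $|v|\le t$.

Let $A$ consist of two disjoint complete graphs of orders $n-t$ and $t$. Then $N/3\le d\le N$, and the formula for $Q$ in Example 2 gives the bound on $D(A)$.

Let $J=\pm J_u$. In each of the two complete graphs choose $t/3$ vertices on which $u$ is constant. There is a vector $y$, constant on each of these two sets and zero elsewhere, with $\|y\|_\infty=1$ and $u^Ty=0$. Then $y^TAy\ge\frac t3(\frac t3-1)$ and $|y^TJy|\le2t/3$. Hence

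$$y^T(A-J)y\ge t^2/9-t>\kappa\sqrt d.$$

This form is multilinear, so its maximum on $[-1,1]^n$ is attained on $\Omega$. □

### Symmetric matrices

**Theorem 4.3** *There are absolute constants $c,C>0$ such that for all sufficiently large $n$,*

$$\max\{\delta(n),cn^{1/6}\}\le K_{\rm sym}(n)\le\max\{\delta(n),Cn^{1/4}\}.$$

*In particular, $K_{\rm sym}(n)=\delta(n)$ for all but $O(N^{3/4})$ of the integers $n\le N$.*

**Proof.** Let $A$ have no zero off the diagonal, and suppose $D(A)>Cn^{1/4}$. The matrix $B$ of Theorem 3.1 has a zero row, so the clique has order $n$. Hence $D(A)\le\delta(n)$, which proves the upper bound.

Example 1 gives $K_{\rm sym}(n)\ge\delta(n)$. The last assertion follows, because only $O(N^{3/4})$ integers up to $N$ lie within $CN^{1/4}$ of a square.

It remains to construct a matrix with $D(A)\ge cn^{1/6}$. Let $A_t$ have the off-diagonal entry $-1$ when both indices are at most $t$, and $+1$ otherwise. With $s=\sum_ix_i$ and $v=\sum_{i\le t}x_i$,

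$$x^TA_tx=2t-(n+2v^2-s^2). \tag{8}$$

Put $T=\lfloor n^{1/3}\rfloor$. Let $\Lambda$ be the set of numbers in $[T,5T]$ of the form $n+2v^2-s^2$, with integers $s\ge0$ and $0\le v\le2T$. For $T\le t\le2T$, (8) gives

$$D(A_t)\ge\min\{T,\operatorname{dist}(2t,\Lambda)\}.$$

We count the pairs $(s,v)$ that contribute to $\Lambda$. Each has $s=s_0+j$ with $s_0=\lceil\sqrt{n-5T}\rceil$ and $j\ge0$. For fixed $j$, the number $v^2$ lies in an interval of length $2T$. So $j=0$ allows $O(\sqrt T)$ values of $v$.

For $j\ge1$ we have $2v^2\ge2js_0-4T\ge j\sqrt n$. This forces $j\le8T^2/\sqrt n\le8n^{1/6}$, and it leaves at most $1+O(Tn^{-1/4}j^{-1/2})$ values of $v$. Therefore

$$|\Lambda|=O\Big(n^{1/6}+n^{1/12}\sum_{1\le j\le8n^{1/6}}j^{-1/2}\Big)=O(n^{1/6}).$$

Each element of $\Lambda$ lies within $cn^{1/6}$ of $2t$ for at most $cn^{1/6}+1$ values of $t$. If $c$ is small, one of the $T+1$ values of $t$ avoids all of these. For this $t$ we have $D(A_t)\ge cn^{1/6}$. □

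### Average cuts

**Corollary 4.4** *Let $d\ge d_1$. Every graph $(V,E)$ of maximum degree at most $d$ has a cut whose size differs from $|E|/2$ by at most $\frac12\lfloor\sqrt d\rfloor$. The complete graph on $\lfloor\sqrt d\rfloor^2+1$ vertices has no cut closer to $|E|/2$.*

**Proof.** Let $A$ be the adjacency matrix and $e(x)$ the size of the cut defined by $x$. Then $x^TAx=2|E|-4e(x)$. Apply Theorem 4.1 and (1). □

The two sides of this cut need not have equal size.

## 5 Concluding Remarks

(a) The constants have not been optimized, and the value of $d_1$ given by the proof is very large. Example 3 shows that some threshold is necessary. It would be interesting to list the exceptions.

(b) Theorem 4.1 answers part (a) of [10, Definition 4.4] for large $n$. Part (b) asks for a polynomial-time algorithm, which we have not addressed. Our proof uses random sign vectors, and a deterministic algorithm attaining the exact bound would be of particular interest.

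(c) For perfect squares $n$, Theorem 4.3 leaves the order of $K_{\rm sym}(n)$ between $n^{1/6}$ and $n^{1/4}$. Suppose that the upper bound could be improved to $o(n^{1/4})$. Given a large integer $N$, take a square $n\in[N,2N]$ and $t=\lfloor(n-N)/2\rfloor$ in (8). It would follow that $N$ lies within $o(N^{1/4})$ of a number $s^2-2v^2$. So any such improvement must beat the order of the Bambah–Chowla bound for this binary form.

## References

[1] R. P. Bambah, S. Chowla; *On numbers which can be expressed as a sum of two squares.* Proc. Nat. Inst. Sci. India 13 (1947), 101–103.

[2] J. Beck, J. Spencer; *Balancing matrices with line shifts.* Combinatorica 3 (1983), 299–304.

[3] I. Diakonikolas, P. Raghavendra, R. A. Servedio, L.-Y. Tan; *Average sensitivity and noise sensitivity of polynomial threshold functions.* SIAM J. Comput. 43 (2014), 231–253.

[4] Z. Jin, A. Milojević, I. Tomon, S. Zhang; *From small eigenvalues to large cuts, and Chowla's cosine problem.* arXiv:2509.03490 (2025).

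[5] J. Komlós, M. Sulyok; *On the sum of elements of ±1 matrices.* Combinatorial Theory and Its Applications II, North-Holland (1970), 721–728.

[6] S. Kozerenko; *On graphs with maximum size in their switching classes.* Comment. Math. Univ. Carolin. 56 (2015), 51–61.

[7] R. O'Donnell; *Analysis of Boolean Functions.* Cambridge University Press (2014).

[8] E. Räty, B. Sudakov, I. Tomon; *Positive discrepancy, MaxCut, and eigenvalues of graphs.* arXiv:2311.02070 (2023).

[9] J. Spencer; *Six standard deviations suffice.* Trans. Amer. Math. Soc. 289 (1985), 679–706.

[10] A. Srivastav, P. Stangier; *On derandomized approximation algorithms.* Report No. 92.122, Angewandte Mathematik und Informatik, Universität zu Köln (1992).
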